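# TWO AFFINE BASES BOUND THE VC DIMENSION OF HYPERPLANE SEPARATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperplane separators test whether an affine function on $\mathbb{R}^n$ lands in a set $S$ of size $s$, and may flip the answer. Lau et al. (2024) state that their VC dimension lies between $2n+s$ and $2sn+2s-1$. We give a direct proof, with no induction on $s$ and no imported result on VC dimension. For a fixed $S$, the upper bound takes a few lines: once two affine bases receive opposite labels, at most $2s^{n+1}$ labelings remain. This count also shows that the lower bound is false in general for a fixed $S$. When $S$ is chosen together with the hypothesis, as it is in the original argument, we prove both bounds for all $n$ and $s$, and improve the lower bound to $2n+2s-1$.

## 1 INTRODUCTION

A linear classifier can label a point by asking whether it lies on one of $s$ parallel hyperplanes. Lau et al. (2023) show that one hyperplane, with label flipping, gives VC dimension $2n+1$. Lau et al. (2024, Theorem 2.1) extend this to bounds for every $s$. Their argument, the only one we know of, imports the case $s=1$ and adds one hyperplane at a time. Its upper-bound step applies an inequality for unions of classes to unions of decision regions, which leaves a gap (Appendix A).

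We handle all the hyperplanes at once, using two observations. First, if two affine bases have opposite labels, then one of them lies entirely on the hyperplanes, and this leaves the classifier little freedom. Second, on the moment curve, a hyperplane through $n$ chosen points is a polynomial with $n$ chosen roots. The first observation gives the upper bound and the second gives the lower bound.

## 2 FIXED AND LEARNABLE MEMBERSHIP SETS

**Classification** Let $n\ge1$, and let $A_n$ consist of the affine functions $h(\mathbf{x})=\mathbf{w}^T\mathbf{x}+b$ on $\mathbb{R}^n$. For $S\subseteq\mathbb{R}$ and $s\in\{1,2,\dots,\infty\}$, put

$$\mathcal{H}_S=\{\mathbb{I}_S\circ h: h\in A_n\}\cup\{\mathbb{I}_{\mathbb{R}\setminus S}\circ h: h\in A_n\},\qquad \mathcal{H}^{(s)}=\bigcup_{|S|=s}\mathcal{H}_S,$$

where $\infty$ means countably infinite. We call hypotheses of the second kind *flipped*. The set $S$ is *fixed* in $\mathcal{H}_S$ and *learnable* in $\mathcal{H}^{(s)}$.

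Lau et al. (2024) write their theorem with the symbol $\mathcal{H}_S$. However, their lower-bound argument positions each new hyperplane according to the labels, so it concerns $\mathcal{H}^{(s)}$.

**Expressivity** For learnable $S$, both of their bounds hold.

**Theorem 2.1.** *For every $n\ge1$ and $s\in\{1,2,\dots,\infty\}$,*

$$2n+s\;\le\;2n+2s-1\;\le\;\mathrm{VCdim}(\mathcal{H}^{(s)})\;\le\;2sn+2s-1.$$

*In particular, the upper bound holds for $\mathcal{H}_S$ whenever $|S|=s$.*

The lower bound cannot be transferred to a fixed $S$.

**Proposition 2.2.** *If $S$ has finite size $s\ge1$, then $\mathrm{VCdim}(\mathcal{H}_S)\le 2n+3+(n+1)\log_2 s$. For $n=1$, we also have $\mathrm{VCdim}(\mathcal{H}_{\mathbb{Q}})\le5$.*

For example, when $n=1$, every ten-element $S$ gives VC dimension at most $11$, whereas $2n+s=12$. The same failure occurs in every dimension once $s$ is large enough, and $S=\mathbb{Q}$ is a counterexample with $s=\infty$. Both results are proved in Appendix B.

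## 3 CONCLUSION

Labeling two affine bases turns the upper bound for hyperplane separators into an elementary count, and an explicit polynomial gives the lower bound. The proof also locates the source of the expressivity. In a given dimension, the VC dimension grows linearly in $s$ if $S$ is learned, and at most logarithmically if $S$ is fixed.

## A BACKGROUND AND RELATED WORKS

The union property invoked by Lau et al. (2024) is

$$\mathrm{VCdim}(\mathcal{F}\cup\mathcal{G})\le\mathrm{VCdim}(\mathcal{F})+\mathrm{VCdim}(\mathcal{G})+1.$$

It applies when a hypothesis is taken from either of two classes. Adding a hyperplane instead forms the union of two decision regions, and for that operation the inequality can fail. Unions of one, two and three lines in the plane have VC dimensions $2$, $5$ and $9>5+2+1$ (Eleftheriou et al., 2025, Theorem A). These lines need not be parallel, so the example does not contradict Theorem 2.1. It does show that the union property does not justify the inductive step. A related counting problem, in which parallel hyperplanes pass between the points, is studied by Anthony (2004).

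Our proofs use none of these results, but they borrow several ideas. The count in Appendix B.1 adapts the observation of Odlyzko (1988) that a $d$-dimensional subspace contains at most $2^d$ sign vectors. Describing a labeling by a few points and some side information is the idea of sample compression (Littlestone & Warmuth, 1986). Fitting the smaller label class is how Lau et al. (2023) obtain their lower bound for $s=1$. The moment curve and our estimates for partitions and binomial sums are standard.

## B PROOF OF THE VC DIMENSION BOUNDS

Write $d=n+1$, and let $X$ be a finite shattered set with $|X|>d$. Smaller sets satisfy all our upper bounds. Choose a maximal affinely independent subset $B_1$ of $X$, and then a maximal affinely independent subset $B_0$ of $X\setminus B_1$. Let $Y=X\setminus(B_0\cup B_1)$. Then

$$1\le|B_0|,|B_1|\le d,\qquad Y\subseteq\operatorname{aff}B_0\subseteq\operatorname{aff}B_1,$$

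where $\operatorname{aff}$ denotes the affine hull.

Label $B_1$ with $1$ and $B_0$ with $0$. A hypothesis that agrees with these labels has $\mathbf{w}\ne0$. It satisfies $h(B_0)\subseteq S$ if it is flipped, and $h(B_1)\subseteq S$ otherwise. Since $Y$ can still be labeled arbitrarily,

$$2^{|Y|}\le N(B_0)+N(B_1),\tag{1}$$

where $N(B)$ counts the sets $Y\cap h^{-1}(S)$ with $\mathbf{w}\ne0$ and $h(B)\subseteq S$. Here $S$ ranges over the sets that the class allows.

### B.1 FIXED $S$

**Proof of Proposition 2.2** For $B\in\{B_0,B_1\}$, the values of $h$ on $B$ determine its values on $Y$. Hence $N(B)\le s^d$, and (1) gives

$$|X|\le 2d+|Y|\le 2d+1+d\log_2s.\tag{2}$$

Now let $n=1$ and $S=\mathbb{Q}$. If $Y$ is nonempty, each $B$ consists of two points $u,v$. Every nonconstant $h$ that is rational at both has $h^{-1}(\mathbb{Q})=u+(v-u)\mathbb{Q}$. Thus $N(B)\le1$, so $|Y|\le1$ and $|X|\le5$. ∎

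For $s\ge2$, the right side of (2) is at most $d(s+1)+1\le2sd-1$. This is already the upper bound of Lau et al. (2024) for a fixed $S$. The case $s=1$ is treated next.

### B.2 LEARNABLE $S$

We now prove Theorem 2.1. The upper bound is vacuous for $s=\infty$. For finite $s$, suppose that a set $X$ of size $2sd$ is shattered.

**Upper bound for $s=1$** Label all of $Y$ with $1$. A hypothesis realizing these labels has $h$ constant on some $B_i$, so it gives label $i$ to all of $\operatorname{aff}B_i$. But $\operatorname{aff}B_1$ contains $B_0$. Also, $\operatorname{aff}B_0$ contains a point labeled $1$: either $Y$ is nonempty, or $|B_0|=d$ and $\operatorname{aff}B_0=\mathbb{R}^n$. Both values of $i$ give a contradiction.

**Upper bound for $s\ge2$** Put $q=s-1$. We have $|Y|\ge2dq$, and we discard points of $Y$ until $|Y|=2dq$. Inequality (1) still holds. Fix $B\in\{B_0,B_1\}$, and let $h,S$ satisfy $\mathbf{w}\ne0$ and $h(B)\subseteq S$. We will describe $Y\cap h^{-1}(S)$ by a small partitioned set.

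For a set $C$ of points, let

$$W(C)=\operatorname{span}\{\mathbf{u}-\mathbf{v}:\mathbf{u},\mathbf{v}\in C,\ h(\mathbf{u})=h(\mathbf{v})\}\subseteq\mathbf{w}^{\perp}.$$

Start with $C=B$. While some point of $Y\cap h^{-1}(S)$ lies outside $C+W(C)$, add it to $C$. Throughout,

$$|C|=|h(C)|+\dim W(C).\tag{3}$$

Indeed, this holds for $B$ by affine independence, and each added point contributes either one new value or one new direction, but not both. Since $h(C+W(C))=h(C)\subseteq S$, the process ends with

$$Y\cap h^{-1}(S)=Y\cap(C+W(C)).$$

The right side is determined by $C$ and its partition into level sets of $h$. We count these in turn.

1. *The set $C\setminus B$ has fewer than $q$ points.* If $h$ is constant on $B$, then $B+W(B)=\operatorname{aff}B\supseteq Y$, and nothing is added. Otherwise, $W(C)$ is a proper subspace of the $(|B|-1)$-dimensional direction space of $\operatorname{aff}B$. Then (3) gives $|C|\le s+|B|-2$.

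2. *Given $C$, at most $2\cdot3^{q(n-1)}$ partitions occur.* List $C$ in a fixed order. As long as two listed points have the same value, two of the first $s+1$ do, because there are at most $s$ values. Record their positions and delete the later point. The record determines the partition. By (3), its length is $\dim W(C)\le n-1$. Each entry has at most $\binom{s+1}{2}=\prod_{i=2}^s\frac{i+1}{i-1}\le3^q$ possibilities. Summing over the possible lengths gives the claim.

Substitute these counts into (1), and use $4\le(2d)^{q-j}$ for $j<q$:

$$4^{dq}\;\le\;3^{q(d-2)}\sum_{j<q}4\binom{2dq}{j}\;\le\;3^{q(d-2)}(2d)^q\Big(1+\frac1{2d}\Big)^{2dq}\;\le\;\big(2d\cdot3^{d-1}\big)^q.$$

This is impossible, because the binomial theorem gives $2d\cdot3^{d-1}\le(3+1)^d-(3-1)^d<4^d$. Hence $\mathrm{VCdim}(\mathcal{H}^{(s)})\le2sd-1=2sn+2s-1$.

**Lower bound** Let $T$ be a set of $2n+2s-1$ reals that are algebraically independent over $\mathbb{Q}$. If $s=\infty$, let $T$ have any finite size. We shatter the points $(t,t^2,\dots,t^n)$ for $t\in T$. On this curve, affine functions are exactly the polynomials in $t$ of degree at most $n$.

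Given a labeling, let $A\subseteq T$ be a smallest label class, so that $|A|\le n+s-1$. Choose $A_0\subseteq A$ of size $\min(n,|A|)$, and set

$$p(t)=\prod_{a\in A_0}(t-a).$$

Then $|p(A)|\le1+|A\setminus A_0|\le s$. If $A$ is nonempty, $p$ takes distinct nonzero values on $T\setminus A_0$, since an equality between two of them would be a nontrivial algebraic relation in $T$. So $p(A)$ is disjoint from $p(T\setminus A)$. This also holds when $A$ is empty.

Enlarge $p(A)$ to a set $S$ of size $s$ using numbers outside $p(T)$. For $t\in T$, we have $p(t)\in S$ exactly when $t\in A$. Flipping if necessary realizes the labeling. ∎
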